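\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\DeclareMathOperator{\rank}{rank}
\numberwithin{equation}{section}

\begin{document}

\title[Norm retrievable frames and their perturbations]
{A note on norm retrievable real frames and their perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a proof in a few lines of the theorem of Akrami, Casazza,
Hasankhani Fard and Rahimi that norm retrievable frames of $m\le 2n-2$
vectors in $\RR^n$ are not dense. A single determinant vanishes on all of
them, so they are in fact nowhere dense and of measure zero. Those authors
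state their main result in a stronger form: a frame of this size which
fails norm retrieval still fails it after every small perturbation. We show
that this form is false whenever $n<m\le 2n-2$. We prove it when every
$m-n+1$ of the vectors are linearly independent, and we give examples
showing that the number $m-n+1$ cannot be lowered. We also shorten the
proof of non-density in $\ell^2$.
\end{abstract}

\maketitle

\section{Introduction}

Frames go back to the work of Duffin and Schaeffer \cite{DS}. Balan,
Casazza and Edidin \cite{BCE} asked when the moduli of the frame
coefficients determine a vector up to sign. Norm retrieval, introduced in
\cite{BCCJW}, asks only that they determine its length. For $m\ge 2n-1$, a
generic family of $m$ vectors in $\RR^n$ has both properties \cite{BCE}.

Akrami, Casazza, Hasankhani Fard and Rahimi \cite{ACHR} make two assertions
about the remaining range $m\le 2n-2$.
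\begin{enumerate}
\item[(D)] The norm retrievable frames are not dense among the families of
$m$ vectors in $\RR^n$.
\item[(S)] If a frame of $m$ vectors in $\RR^n$ fails norm retrieval, then
so does every family close enough to it.
\end{enumerate}
Their abstract announces (D). They obtain it from (S), which is their main
result \cite[Theorem 16]{ACHR}, and their argument for (S) rests on a
seven-part estimate for perturbed projections \cite[Theorem 15]{ACHR}. Tran
and Huynh \cite[Theorems 3.15 and 3.20]{TH} quote (S) and deduce from it a
version for subspaces. We know of no other argument for either assertion.

Assertion (S) cannot be proved as stated, because it is false
(Example~\ref{E:counter}). In Section~\ref{s:dense} we prove (D) in full,
and more, with no estimates. In Section~\ref{s:spark} the same lemma yields
(S) under a hypothesis on the spark, and we show that no smaller spark will
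do. Section~\ref{s:l2} treats $\ell^2$.

Let us fix notation. Throughout, $\HH$ is $\RR^n$ or the real space
$\ell^2$, with canonical basis $\{e_i\}$, and $[m]=\{1,\dots,m\}$. Given a
family $\{x_i\}$ and a set $I$ of indices, $X_I$ is the closed span of
$\{x_i\}_{i\in I}$, with $X_\emptyset=\{0\}$. We define $Y_I$ from
$\{y_i\}$ in the same way.

\begin{definition}
A \textbf{frame} for $\RR^n$ is a finite spanning family. It is
\textbf{full spark} if every $n$ of its vectors are linearly independent. A
\textbf{Riesz basis} for $\ell^2$ is a family $\{Te_i\}_{i=1}^\infty$ with
$T$ a bounded invertible operator.
\end{definition}

\begin{definition}
A family $\{x_i\}$ in $\HH$ does \textbf{norm retrieval} if the numbers
$|\langle x,x_i\rangle|$ determine $\|x\|$ for every $x\in\HH$. It
\textbf{fails norm retrieval stably} if, for some $\epsilon>0$, no family
$\{y_i\}$ with $\sum_i\|x_i-y_i\|<\epsilon$ does norm retrieval.
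\end{definition}

The next criterion is due to Hasankhani Fard \cite{HF}, and this form of it
is \cite[Corollary 5.6]{CGJT}. We include the standard proof.

\begin{lemma}\label{L:criterion}
A family $\{x_i\}$ in $\HH$ does norm retrieval if and only if
$X_I^\perp\subset X_{I^c}$ for every set $I$ of indices.
\end{lemma}

\begin{proof}
Any two vectors can be written as $u+v$ and $u-v$. They have the same norm
exactly when $u\perp v$. Also,
$|\langle u+v,x_i\rangle|=|\langle u-v,x_i\rangle|$ exactly when
$x_i\perp u$ or $x_i\perp v$. So norm retrieval says that
$X_I^\perp\perp X_{I^c}^\perp$ for every $I$.
\end{proof}

\section{Density and norm retrievability}\label{s:dense}

Fewer than $n$ vectors never do norm retrieval in $\RR^n$, since some
nonzero vector is orthogonal to all of them. In this section and the next
we therefore assume
\[
n\le m\le 2n-2,\qquad k=m-n+1,\qquad\text{so that } 1\le k\le n-1 .
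\]
For a family $\{x_i\}_{i=1}^m$ in $\RR^n$ and a set $K\subset[m]$ with
$|K|=n-1$, let
\[
G_K=\big(\langle x_i,x_j\rangle\big)_{i\in K,\;j\in K^c}.
\]
This block of the Gram matrix has $n-1$ rows and $k$ columns.

\begin{lemma}\label{L:rank}
If $\{x_i\}_{i=1}^m$ does norm retrieval, then $\rank G_K<k$ for every such
$K$.
\end{lemma}

\begin{proof}
Since $|K|=n-1$, there is a nonzero $u\perp X_K$. By
Lemma~\ref{L:criterion}, $u=\sum_{j\in K^c}c_jx_j$ for some $c=(c_j)$. Then
$c\ne0$ and $G_Kc=(\langle x_i,u\rangle)_{i\in K}=0$.
\end{proof}

Assertion (D) follows at once.

\begin{theorem}\label{T:dense}
The families $\{x_i\}_{i=1}^m$ which do norm retrieval in $\RR^n$ lie in a
closed nowhere dense subset of $(\RR^n)^m$ of Lebesgue measure zero. In
particular, they are not dense among the families of $m$ vectors, nor among
the frames of $m$ vectors.
\end{theorem}

\begin{proof}
Since $k\le n-1$, the polynomial
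\[
p(x_1,\dots,x_m)=\det\big(\langle x_i,x_{n-1+j}\rangle\big)_{i,j=1}^k
\]
is a $k\times k$ minor of $G_{[n-1]}$. By Lemma~\ref{L:rank}, it vanishes
on every norm retrievable family. It equals $1$ when $x_i=x_{n-1+i}=e_i$
for all $i\in[k]$. The zero set of a nonzero polynomial is closed and has
measure zero. So it contains no nonempty open set, and in particular does
not contain the set of frames.
\end{proof}

For $m\ge 2n-1$ the matrix $G_K$ would have more columns than rows, and
Lemma~\ref{L:rank} would impose no condition. This agrees with the density
of norm retrievable frames in that range.

\section{Spark, perturbations and norm retrievability}\label{s:spark}

We begin with a counterexample to (S).

\begin{example}\label{E:counter}
Let $n=3$ and $m=4=2n-2$, and consider the frames
\[
x_1=e_1,\qquad x_2=e_1+e_2,\qquad x_3=e_1+te_2,\qquad x_4=e_3 .
\]
When $t=0$, the vectors $e_1$ and $e_1-2e_2$ have frame coefficients
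$(1,1,1,0)$ and $(1,-1,1,0)$, and norms $1$ and $\sqrt5$. So norm retrieval
fails. When $0<t<1$, the squared frame coefficients of $x=(a,b,c)$ are
$a^2$, $(a+b)^2$, $(a+tb)^2$ and $c^2$, and
\[
\|x\|^2=a^2+\frac{(1-t)a^2+t(a+b)^2-(a+tb)^2}{t(1-t)}+c^2 .
\]
So norm retrieval holds for arbitrarily small $t>0$.
\end{example}

The lines spanned by these vectors give a counterexample to
\cite[Theorem 3.20]{TH} as well. The gap in \cite{ACHR} is the following.
The argument selects a basis from each side of a partition, and finds a
vector orthogonal to the perturbed basis. That vector need not be
orthogonal to the other perturbed vectors on the same side. In the example,
$x_1,x_3,x_4$ span a plane when $t=0$ and span $\RR^3$ when $t\ne0$.

Here is the corrected form of (S). Recall that $k=m-n+1$.

\begin{theorem}\label{T:stable}
Let $\{x_i\}_{i=1}^m$ be a frame for $\RR^n$ in which every $k$ vectors are
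linearly independent. Then these conditions are equivalent:
\begin{enumerate}
\item The frame fails norm retrieval.
\item $\rank G_K=k$ for some $K\subset[m]$ with $|K|=n-1$.
\item The frame fails norm retrieval stably.
\end{enumerate}
The implications $(2)\Rightarrow(3)\Rightarrow(1)$ hold for every family.
\end{theorem}

\begin{proof}
$(2)\Rightarrow(3)$. A nonzero $k\times k$ minor of $G_K$ stays nonzero
under small perturbations, so Lemma~\ref{L:rank} applies. The implication
$(3)\Rightarrow(1)$ is trivial.

$(1)\Rightarrow(2)$. By Lemma~\ref{L:criterion}, there are $I$ and $u$ with
$u\perp X_I$ and $u\notin X_{I^c}$. Fix $u$ and take $I$ minimal. For
$i\in I$, minimality gives $u\in X_{I^c}+\RR x_i$, and hence
$x_i\in X_{I^c}+\RR u$. As the frame spans, $X_{I^c}+\RR u=\RR^n$. Thus
$|I^c|\ge n-1$, so $|I|\le k$ and $\{x_i\}_{i\in I}$ is independent.

Let $v$ be the orthogonal projection of $u$ onto $X_{I^c}^\perp$. Then
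$\langle u,v\rangle=\|v\|^2\ne0$, so $v\notin X_I$. We can therefore add
frame vectors to $\{v\}\cup\{x_i\}_{i\in I}$ to get a basis
$\{v\}\cup\{x_i\}_{i\in K}$ of $\RR^n$, where $K\supset I$ and $|K|=n-1$.

Suppose $G_Kc=0$, and put $w=\sum_{j\in K^c}c_jx_j$. Then $w\perp x_i$ for
$i\in K$, and $w\perp v$ because $K^c\subset I^c$. So $w=0$. The $k$
vectors $\{x_j\}_{j\in K^c}$ are independent, so $c=0$.
\end{proof}

For no $m$ with $n<m\le 2n-2$ is it enough to assume that every $k-1$
vectors are independent.

\begin{example}\label{E:sharp}
Let $n<m\le 2n-2$, so that $k\ge2$. Let $E$ be the span of $e_1,\dots,e_k$,
and put
\[
u=e_1,\qquad v=e_1+e_2,\qquad U=E\cap u^\perp,\qquad V=E\cap v^\perp .
\]
Choose $x_1,\dots,x_k\in U$ and $x_{k+1},\dots,x_{2k-1}\in V$ in turn, each
outside $U\cap V$ and outside the span of any $k-2$ or fewer of its
predecessors. This is possible because $U$ and $V$ have dimension $k-1$,
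and we exclude only finitely many subspaces of smaller dimension. Append
$e_{k+1},\dots,e_n$ to get $n+k-1=m$ vectors, every $k-1$ of which are
independent. They form a frame, since $x_1,\dots,x_{k-1}$ span $U$ and
$x_{k+1}\in E\setminus U$. Each is orthogonal to $u$ or to $v$, while
$\langle u,v\rangle=1$. So the pair $u\pm v$ shows that norm retrieval
fails.

Now move $x_1,\dots,x_{2k-1}$ within $E$, in turn and as little as we
please, so that each avoids the span of any $k-1$ or fewer of its
predecessors. In any partition of the new vectors, one side has at least
$k$ members and so spans $E$. By Lemma~\ref{L:criterion}, they do norm
retrieval in $E$. Hence they determine the norm of the projection of any
$x\in\RR^n$ onto $E$, while $e_{k+1},\dots,e_n$ determine the norm of its
projection onto $E^\perp$. The perturbed frame therefore does norm
retrieval.
\end{example}

Theorem~\ref{T:stable} and Example~\ref{E:sharp} together give the
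following.

\begin{corollary}
Let $n\le m\le 2n-2$. Assertion \textup{(S)} holds for all full spark
frames of $m$ vectors in $\RR^n$. It holds for all frames of $m$ vectors if
and only if $m=n$.
\end{corollary}

One can also repair (S) by allowing every frame and restricting the
perturbation. This is what the approach of \cite{ACHR} leads to, and the
formula for an orthogonal projection replaces the estimates used there.

\begin{proposition}
If $\{x_i\}_{i=1}^m$ fails norm retrieval in $\RR^n$, then so does every
sufficiently close family $\{y_i\}_{i=1}^m$ which satisfies
$\dim Y_I\le\dim X_I$ for all $I\subset[m]$.
\end{proposition}

\begin{proof}
Let $P_I$ be the orthogonal projection onto $Y_I^\perp$. By
Lemma~\ref{L:criterion}, $\{y_i\}$ fails norm retrieval exactly when some
$P_IP_{I^c}$ is nonzero. For each $I$, choose $J\subset I$ indexing a basis
of $X_I$, and let $A$ have columns $\{y_j\}_{j\in J}$. For the families in
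question these columns are independent, and hence are a basis of $Y_I$.
Thus $P_I=\mathrm{Id}-A(A^TA)^{-1}A^T$, or $P_I=\mathrm{Id}$ if $J$ is
empty. This depends continuously on the family, so a product $P_IP_{I^c}$
which is nonzero at $\{x_i\}$ stays nonzero nearby.
\end{proof}

\section{Riesz bases and norm retrievability in $\ell^2$}\label{s:l2}

We finish with \cite[Proposition 1 and Theorem 17]{ACHR}. The outline below
is the one used there, but the vectors need not be normalized.

\begin{theorem}
A Riesz basis for $\ell^2$ which is not orthogonal fails norm retrieval
stably. In particular, the norm retrievable sequences are not dense among
the sequences in $\ell^2$, with distance measured by $\sum_i\|x_i-y_i\|$.
\end{theorem}

\begin{proof}
Suppose first that a Riesz basis $x_i=Te_i$ does norm retrieval. For each
$j$, the nonzero vector $(T^*)^{-1}e_j$ is orthogonal to all $x_i$ with
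$i\ne j$. By Lemma~\ref{L:criterion}, it is a multiple of $x_j$. So the
basis is orthogonal.

Now let $x_i=Te_i$ be a Riesz basis with $\langle x_r,x_s\rangle\ne0$ for
some $r\ne s$, such as $e_1,e_1+e_2,e_3,e_4,\dots$. If
$\sum_i\|x_i-y_i\|<\epsilon$, then $De_i=y_i-x_i$ defines an operator with
$\|D\|<\epsilon$. For small $\epsilon$, the operator $T+D$ is invertible
and $\langle y_r,y_s\rangle\ne0$. Then $\{y_i\}$ is a Riesz basis which is
not orthogonal, so it fails norm retrieval by the first paragraph.
\end{proof}

\end{document}
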